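\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Fix}{\operatorname{Fix}}

\title{Averaged Stochastic Block Bregman Projection: Linear Convergence to the Bilevel Solution of Possibly Inconsistent Polyhedral Feasibility Problems with $O(n)$ Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The bilevel model of a possibly inconsistent convex feasibility problem minimizes a strongly convex function $\psi$ over the minimizers of a proximity function $F$. The stochastic block Bregman projection method was designed for this model, but it can miss the solution. We repair it by replacing the sum of the past $k$ gradients with $k$ times the gradient at the running average. The new method has a constant stepsize, combines sampled blocks with occasional full passes, and stores $O(n)$ numbers for any finite number of sets in $\R^n$. If the deviation functions are smooth and convex, $F$ has a minimizer and $\psi$ is finite, then the last iterate converges almost surely to the bilevel solution. No growth condition or constraint qualification is needed. If $F$ and $\psi$ are also piecewise linear-quadratic, the convergence is linear, with a rate given by an explicit eigenvalue after an initial phase whose length depends on the instance. This covers sparse least-squares solutions of all finite systems of linear equalities and inequalities, including inconsistent and degenerate ones. The linear convergence of Hildreth-type methods is thus obtained without storing their multipliers.
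\end{abstract}

\section{Introduction}
\label{sec1}

Given closed convex sets $C_1,\ldots,C_m\subset\R^n$, the convex feasibility problem (CFP) asks for a common point. Noisy data may leave the sets without one, and insufficient data may leave them with many. Zhang, Chen, Wang and Zhang \cite{zhang} treat both difficulties through the bilevel model
\begin{equation}
\label{bilevel}
\min_{x\in\R^n}\psi(x),\quad\text{s.t.}\quad x\in\bar X=\arg\min_{y\in\R^n}F(y),\qquad F=\frac1m\sum_{i=1}^m f_i .
\end{equation}
Here $f_i$ measures the deviation from $C_i$, typically $f_i=\frac12\dist(\cdot,C_i)^2$, so that one gradient costs one projection. The strongly convex function $\psi$ singles out one solution $\hat x$. The choice $\psi=\lambda\|\cdot\|_1+\frac12\|\cdot\|^2$ promotes sparsity.

For this model they propose the stochastic block Bregman projection (SBBP) method
\begin{equation}
\label{sbbp}
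x_{k+1}^*=x_k^*-t_k\nabla f_{J_k}(x_k),\qquad x_{k+1}=\nabla\psi^*(x_{k+1}^*),
\end{equation}
where $f_J$ is the average of the $f_i$ over a sampled block $J$. Under a growth condition they obtain convergence to the set $\bar X$, at a linear rate in the consistent case. Convergence to $\hat x$ is proved only for consistent problems with smooth $\psi$ and strongly convex $f_i$, where $\bar X$ is a single point. They leave open whether SBBP finds $\hat x$ on inconsistent problems, and how to modify it so that it does.

The difficulty comes from inequality constraints. For linear equations $\bar X$ is affine, and extended Kaczmarz methods converge linearly to $\hat x$ even in the inconsistent case \cite{zouzias,schopfer22,dong}. When $\bar X$ is not affine, projection methods fall mainly into two groups.

The first group consists of the methods of Hildreth \cite{hildreth} and Dykstra and their Bregman versions \cite{bauschkelewis}. The Euclidean methods converge linearly on consistent polyhedral problems \cite{iusem90,deutsch}, and a simultaneous version handles inconsistency \cite{iusem91}. They keep one multiplier for every set, so their memory grows with $m$.

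The second group shares the $O(n)$ memory of SBBP. It includes Halpern's iteration \cite{halpern,wittmann}, the minimal norm gradient and sequential averaging methods \cite{beck,sabach}, and stochastic methods with vanishing regularization \cite{amini,kassing}. The rates known for these methods are sublinear. This is not a defect of the analysis, since the standard Halpern iterates have error of order $1/k$ even for one hyperplane. Linear rates are available under weak sharp minima \cite{samadi}, which a nonconstant differentiable $F$ never has.

We show that linear convergence and $O(n)$ memory can be had together, whether or not the problem is consistent. The idea is easiest to see with full batches and a constant stepsize:
\begin{equation}
\label{swap}
\text{SBBP:}\quad x_{k+1}^*=-tk\cdot\frac1k\sum_{j=1}^k\nabla F(x_j),\qquad
\text{proposed:}\quad x_{k+1}^*=-tk\,\nabla F\Big(\frac1k\sum_{j=1}^k x_j\Big).
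\end{equation}
The two schemes coincide when $F$ is quadratic. In general, SBBP retains a contribution from every constraint that was ever violated, whereas the second scheme uses only those violated by the current average.

Several ingredients have precedents. For linear inequalities, the second scheme in (\ref{swap}) is Nesterov's dual averaging \cite{nesterov} applied to the multipliers. It can also be read as a generalized conditional gradient method \cite{bach15} with a growing penalty. Malitsky \cite{malitsky} wrote the primal-dual hybrid gradient method for linear equations in terms of a growing multiple of a gradient at an average, and used this to treat inconsistent equations. For Euclidean $\psi$, our running averages are Halpern's iterates, so $x_k$ is a Richardson extrapolation of them; see \cite{bach21} for polynomial gains from such extrapolation in related methods. To the best of our knowledge, the two convergence theorems below are new.

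\subsection{Contributions}

Throughout, the $f_i$ are smooth and convex, $\bar X$ is nonempty, and $\psi$ is finite and strongly convex.

\begin{itemize}
\item \textbf{Algorithmic framework.} SBBP can fail with probability one (Example \ref{ex1}). We propose the averaged SBBP method, which uses the same operations and $O(n)$ memory, together with occasional full passes over the sets. It has no regularization schedule and need not know whether the problem is consistent.
\item \textbf{Convergence to the bilevel solution.} The last iterate converges almost surely to $\hat x$ without further assumptions (Theorem \ref{th2}). This provides the modification asked for in \cite{zhang}.
\item \textbf{Linear convergence.} If $F$ and $\psi$ are piecewise linear-quadratic, the error bound contracts by $(1+\theta t)^{-1}$ per iteration after an instance-dependent initial phase (Theorem \ref{th3}). Here $\theta$ is an explicit eigenvalue. No strict complementarity or uniqueness of multipliers is assumed. With $\kappa$ the associated condition number, each further digit costs $O((m+\kappa)\ln 2m)$ component gradients in expectation. If $\theta$ is known and $\psi$ has a computable proximal map, this becomes $O((m+\sqrt{m\kappa})\ln2\kappa)$ (Corollary \ref{cor1}).
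\end{itemize}

\subsection{Organization}
Section \ref{sec2} fixes the notation. Section \ref{sec3} describes the method and the cost of one iteration. Section \ref{sec4} states the convergence results. Section \ref{sec5} applies them to linear and split feasibility problems and to Halpern's iteration. Section \ref{sec6} lists what remains open. The proofs are in the Appendix.

\section{Preliminaries}
\label{sec2}

\subsection{Notation}
We write $[m]=\{1,\ldots,m\}$, $\bar F=\min F$, and $P_C$ for the orthogonal projection onto $C$. The submatrix of $A$ with rows $I$ and columns $S$ is $A_{I,S}$. The smallest nonzero singular value is $\sigma_{\min}^+$. Memory counts the real numbers stored in addition to the data and the workspace for one evaluation of a gradient or a proximal map.

\subsection{Convex analysis tools}
If $f$ is convex with an $L$-Lipschitz gradient, then for all $x,y$,
\begin{align}
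D_f(x,y):=f(y)-f(x)-\langle\nabla f(x),y-x\rangle&\geq\frac1{2L}\|\nabla f(x)-\nabla f(y)\|^2,\label{interp}\\
\langle\nabla f(x)-\nabla f(y),x-y\rangle&\geq\frac1L\|\nabla f(x)-\nabla f(y)\|^2.\label{coco}
\end{align}
If $\psi:\R^n\to\R$ is $\mu$-strongly convex, its conjugate $\psi^*$ has a $1/\mu$-Lipschitz gradient, and $x=\nabla\psi^*(v)$ is equivalent to $v\in\partial\psi(x)$. We measure errors by the Bregman distance to $\hat x$, regarded as a function of the dual variable:
\[
\varphi(v)=D_\psi^{v}(\nabla\psi^*(v),\hat x)=\psi^*(v)-\langle v,\hat x\rangle+\psi(\hat x).
\]
This function is convex, it vanishes exactly on $\partial\psi(\hat x)$, and
\begin{equation}
\label{phi}
\nabla\varphi(v)=\nabla\psi^*(v)-\hat x,\qquad \varphi(v)\geq\frac\mu2\|\nabla\varphi(v)\|^2 .
\end{equation}
It is coercive, because $\varphi(v)\geq\|v\|+\psi(\hat x)-\max_{\|w\|\leq1}\psi(\hat x+w)$. Hence the following constants are finite:
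\[
D_0=\varphi(0)=\psi(\hat x)-\min\psi,\qquad M=\max\{\|v\|\mid\varphi(v)\leq D_0\}.
\]

\subsection{Piecewise linear-quadratic functions}
A finite convex function is \emph{piecewise linear-quadratic} (PLQ) if $\R^n$ is a union of finitely many polyhedra, called \emph{cells}, on each of which it is a polynomial of degree at most two. We discard the cells with empty interior, since the others still cover $\R^n$. Each cell then has a positive semidefinite Hessian. If the function is differentiable, its gradient is affine on each cell. If $\psi$ is PLQ, then so is $\psi^*$ \cite[Theorem 11.14]{rw}. The squared distance to a polyhedron is PLQ.

\section{The proposed algorithmic framework}
\label{sec3}

\subsection{The bilevel problem}

\begin{assumption}
\label{as1}
\begin{enumerate}[(a)]
\item The set $\bar X$ is nonempty.
\item The function $\psi:\R^n\to\R$ is $\mu$-strongly convex.
\item Blocks $J\subset[m]$ of size $\tau$ are drawn independently from a fixed distribution with $\mathbf P(i\in J)=\tau/m$ for all $i$.
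\item Each $f_i$ is convex and differentiable. For every block that can be drawn, $f_J=\frac1\tau\sum_{i\in J}f_i$ has an $L$-Lipschitz gradient.
\end{enumerate}
\end{assumption}

These are the standing hypotheses and the sampling rule of \cite{zhang}. They imply that $F=\E f_J$, that $\nabla F$ is $L$-Lipschitz, and that (\ref{bilevel}) has a unique solution $\hat x$. The familiar failure of projection methods to find a nearest point persists in the inconsistent case.

\begin{example}
\label{ex1}
In $\R^3$ with coordinates $(a,b,c)$, let $\psi=\frac12\|\cdot\|^2$ and $f_i=\frac12\dist(\cdot,C_i)^2$, where
\[
C_1=\{a\geq1\},\quad C_2=\{a+b\geq1\},\quad C_3=\{c\geq1\},\quad C_4=\{c\leq-1\}.
\]
Then $\hat x=(1,0,0)$. Run (\ref{sbbp}) from the origin with any stepsizes $t_k\in(0,1)$, adaptive or not. Until $C_2$ is first sampled, we have $a<1$ and $b=0$. That step makes $b$ positive, and no step ever decreases $b$. Hence the iterates almost surely do not converge to $\hat x$.
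\end{example}

\subsection{The proposed method}

To combine (\ref{swap}) with sampling, we allow a large stepsize $t$ and solve an implicit form of the update approximately. The accuracy is controlled by a relative error test in the style of Solodov and Svaiter \cite{solodov}.

\begin{definition}[admissible sequence]
\label{def1}
Fix $t>0$ and put $\rho=tL/\mu$ and $v_0=0$. Given $\{x_k^*\}_{k\geq1}$, define
\[
x_k=\nabla\psi^*(x_k^*),\qquad \bar x_k=\frac1k\sum_{j=1}^kx_j,\qquad v_k=-tk\nabla F(\bar x_k).
\]
The sequence is \emph{admissible} if
\begin{equation}
\label{test}
\rho\,\|x_k^*-v_k\|^2\leq\|v_k-v_{k-1}\|^2\qquad\text{for all }k\geq1 .
\end{equation}
\end{definition}

If $t\leq\mu/L$, the choice $x_k^*=v_{k-1}$ is admissible, and it is the scheme proposed in (\ref{swap}). For larger $t$, put
\begin{equation}
\label{sub}
z_k(x)=\frac{(k-1)\bar x_{k-1}+x}{k},\qquad h_k(x)=tk^2F(z_k(x)),
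\end{equation}
with $\bar x_0=0$. The minimizer of $\psi+h_k$ yields $x_k^*=v_k$. The gradient of $h_k$ is $tL$-Lipschitz for every $k$, so the conditioning of this subproblem does not deteriorate. Algorithm \ref{al1} treats it by SBBP steps with loopless variance reduction \cite{kovalev}.

\begin{algorithm}[h]
\caption{Averaged stochastic block Bregman projection method}
\label{al1}
\begin{algorithmic}[1]
\State \textbf{Initialize}: choose $t>0$; set $\rho=tL/\mu$, $\beta=1/(6\rho)$ and $\bar x_0=v_0=0$
\For{$k=1,2,\ldots$}
\State $u=\tilde u=v_{k-1}$, \ $\tilde z=z_k(\nabla\psi^*(\tilde u))$, \ $\tilde v=-tk\nabla F(\tilde z)$
\While{$\rho\|\tilde u-\tilde v\|^2>\|\tilde v-v_{k-1}\|^2$}
\State draw a block $J$ and set $z=z_k(\nabla\psi^*(u))$
\State $g=tk\,(\nabla f_J(z)-\nabla f_J(\tilde z))-\tilde v$
\State independently, with probability $1/\rho$, refresh $(\tilde u,\tilde z,\tilde v)\gets(u,z,-tk\nabla F(z))$
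\State $u\gets(u-\beta g)/(1+\beta)$
\EndWhile
\State $x_k^*=\tilde u$, \ $x_k=\nabla\psi^*(\tilde u)$, \ $\bar x_k=\tilde z$, \ $v_k=\tilde v$
\EndFor
\end{algorithmic}
\end{algorithm}

The algorithm stores a fixed number of vectors in $\R^n$, since a full gradient can be accumulated one set at a time. Its output is $x_k$. The default stepsize is $t=m\mu/(\tau L)$, which balances the sampled steps against the full passes.

\subsection{The cost of an iteration}

\begin{theorem}
\label{th1}
Let Assumption \ref{as1} hold. Count evaluations of the gradients $\nabla f_i$, and take expectations conditionally on the earlier iterations.
\begin{enumerate}[(a)]
\item Almost surely, every iteration of Algorithm \ref{al1} ends and the sequence $\{x_k^*\}$ is admissible. An iteration costs $m$ if $\rho\leq1$. If $\rho>1$, its expected cost is at most
\[
m+(42+35\ln\rho)(m+2\tau\rho).
\]
\item Suppose that $\tau=1$, $\rho>1$, and the proximal maps of the positive multiples of $\psi$ are available. Then a point satisfying (\ref{test}) can be found with $O(n)$ memory at expected cost $O((m+\sqrt{m\rho})\ln2\rho)$.
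\end{enumerate}
\end{theorem}

Randomness therefore affects only the cost. The error bounds of the next section hold for every admissible sequence.

\section{Convergence analysis}
\label{sec4}

\subsection{The key inequalities}

Write $g_k=\nabla F(\bar x_k)$ and define
\[
\Psi_k=\varphi(v_k)+tk\Big(\langle g_k,\bar x_k-\hat x\rangle-\frac1L\|g_k\|^2\Big),\qquad k\geq0 .
\]
By (\ref{coco}) we have $\Psi_k\geq\varphi(v_k)\geq0$, and $\Psi_0=D_0$. This quantity has a cut-and-project meaning. The halfspace $\{x\mid\langle g_k,x-\bar x_k\rangle+\|g_k\|^2/L\leq0\}$, of the kind used in \cite{beck,zhang}, contains $\bar X$. For the problem of minimizing $\psi$ over it, $\psi(\hat x)-\Psi_k$ is the dual value at the multiplier $tk$. For Euclidean $\psi$, it is a form of the known potential for Halpern's iteration \cite{diakonikolas,lieder}.

\begin{lemma}[basic descent lemma]
\label{lem1}
Under Assumption \ref{as1}, every admissible sequence satisfies, for $k\geq1$,
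\begin{enumerate}[(a)]
\item $\Psi_k+\frac1{2tL}\|v_k-v_{k-1}\|^2\leq\Psi_{k-1}$;
\item $D_\psi^{x_k^*}(x_k,\hat x)\leq2\Psi_{k-1}$;
\item $\Psi_k+\psi(x_k)-\psi(\hat x)\leq tk(k-1)\big(F(\bar x_{k-1})-F(\bar x_k)\big)$.
\end{enumerate}
\end{lemma}

\subsection{Convergence to the bilevel solution}

\begin{theorem}[last-iterate convergence]
\label{th2}
Under Assumption \ref{as1}, every admissible sequence has the following properties.
\begin{enumerate}[(a)]
\item There is a nonincreasing function $W$ with $W\leq D_0$ and $W(s)\to0$ as $s\to\infty$, depending only on $F$ and $\psi$, such that $\Psi_k\leq W(tk)$. In particular, $x_k\to\hat x$. Moreover,
\[
\|\nabla F(\bar x_k)\|\leq\frac{M}{tk},\qquad F(\bar x_k)-\bar F=o(1/k).
\]
\item If $F-\bar F\geq\frac\gamma2\dist(\cdot,\bar X)^2$ for some $\gamma>0$, then for $k\geq1$,
\[
D_\psi^{x_{k+1}^*}(x_{k+1},\hat x)\leq\frac{4M^2(3+2\ln k)}{\gamma tk},\qquad F(\bar x_k)-\bar F\leq\frac{2M^2}{\gamma t^2k^2}.
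\]
\end{enumerate}
\end{theorem}

The hypothesis in (b) follows from the Bregman distance growth condition used in \cite{zhang}. Part (a) needs no growth condition, and the boundedness of the iterates is a conclusion.

\subsection{Linear convergence}

\begin{definition}[rate constant]
\label{def2}
Let $F$ and $\psi$ be PLQ. Let $H$ range over the Hessians of the cells of $F$ that contain $\hat x$. Let $B$ range over the Hessians of the cells of $\psi^*$ that meet $\partial\psi(\hat x)$. Define $\theta$ as the smallest nonzero eigenvalue among the matrices $H^{1/2}BH^{1/2}$, with $\theta=L/\mu$ if they all vanish. Put $\kappa=L/(\mu\theta)\geq1$.
\end{definition}

The following theorem is the main result.

\begin{theorem}[linear convergence]
\label{th3}
Let Assumption \ref{as1} hold and let $F$ and $\psi$ be PLQ. There is $T_0\geq1$, depending only on $F$ and $\psi$, such that for every $t>0$, every admissible sequence and every $k\geq0$,
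\[
\frac\mu2\|x_{k+1}-\hat x\|^2\leq D_\psi^{x_{k+1}^*}(x_{k+1},\hat x)\leq 2D_0\,(1+\theta t)^{-(k-k_0)},\qquad k_0=\lceil T_0\max\{1,1/t\}\rceil .
\]
\end{theorem}

The proof rests on a change of scale. Near $\hat x$, the function $F-\bar F$ is positively homogeneous of degree two in $x-\hat x$. Once the averages enter this region, the factor $k$ in $v_k$ cancels the factor $1/k$ in $\bar x_k$ exactly. The variable $tk(\bar x_k-\hat x)$ then obeys relations that do not involve $k$, and its increments are $t(x_k-\hat x)$. We show that these increments decay geometrically, even if the iterates keep moving between cells.

\begin{corollary}[total complexity]
\label{cor1}
In the setting of Theorem \ref{th3}, let $0<\varepsilon<D_0$. The expected number of evaluations of the $\nabla f_i$ needed to reach $D_\psi^{x_k^*}(x_k,\hat x)\leq\varepsilon$ is bounded as follows, with absolute implied constants.
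\begin{enumerate}[(a)]
\item For Algorithm \ref{al1} with $t=m\mu/(\tau L)$, it is
\[
O\Big(\Big[(m+\tau\kappa)\ln\frac{2D_0}{\varepsilon}+\Big(m+\frac{\tau L}{\mu}\Big)T_0\Big]\ln\frac{2m}{\tau}\Big).
\]
\item For $\tau=1$ and $t=1/\theta$, using the proximal variant of Theorem \ref{th1}(b) when $\kappa>1$, it is
\[
O\Big(\big(m+\sqrt{m\kappa}\big)\Big[\ln\frac{2D_0}{\varepsilon}+(1+\theta)T_0\Big]\ln2\kappa\Big).
\]
\end{enumerate}
\end{corollary}

The stepsize in (a) requires neither $\theta$ nor $T_0$. Apart from the initial phase and one logarithm, these bounds have the form of the usual ones for a single strongly convex finite sum \cite{kovalev,allenzhu}.

\begin{remark}
\label{rem1}
\begin{enumerate}[(a)]
\item The averages themselves converge slowly. Since $\|v_k\|\leq tkL\|\bar x_k-\hat x\|$ and $\varphi(v_k)\to0$,
\[
\liminf_{k\to\infty}k\|\bar x_k-\hat x\|\geq\frac{\dist(0,\partial\psi(\hat x))}{tL}.
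\]
The right-hand side is positive unless $\hat x$ minimizes $\psi$ over $\R^n$.
\item The constant $\theta$ has the correct order. For quadratic $F$, $\psi=\frac12\|\cdot\|^2$ and $t\leq1/L$, the method is gradient descent, whose slowest mode has squared error proportional to $(1-\theta t)^{2k}$.
\item For this method, a growth condition cannot replace the PLQ hypothesis. Take $n=1$, $\psi(x)=x^2/2$, $t\leq1/L$, and a smooth strongly convex $F$ with $F'(1+w)=w+w^2$ for small $w$. If $x_k\to1$ geometrically, then $k(\bar x_k-1)$ tends geometrically to some $c$. Up to geometrically small terms, $x_{k+1}=-tc-tc^2/k$. This forces both $-tc=1$ and $c=0$, which is impossible.
\end{enumerate}
\end{remark}

\section{Application examples}
\label{sec5}

\subsection{The linear feasibility problems}

Consider the system $A_{\mathcal I}x=b_{\mathcal I}$, $A_{\mathcal J}x\leq b_{\mathcal J}$, where $\mathcal I$ and $\mathcal J$ partition $[m]$ and the rows $a_i^T$ of $A$ have unit norm. Let $\pi:\R^m\to\R^m$ keep the entries in $\mathcal I$ and replace those in $\mathcal J$ by their positive parts. Take
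\[
f_i(x)=\tfrac12\,\pi(Ax-b)_i^2,\qquad \psi(x)=\lambda\|x\|_1+\tfrac12\|x\|^2,\qquad\lambda\geq0 .
\]
Then $\mu=1$, one may take $L=1$, and $\nabla\psi^*$ is the soft-thresholding map $S_\lambda$. The set $\bar X$ is nonempty, because minimizing $F$ amounts to projecting $b$ onto a polyhedral cone. Put
\[
I_0=\mathcal I\cup\{i\in\mathcal J\mid a_i^T\hat x>b_i\},\qquad I_1=\mathcal I\cup\{i\in\mathcal J\mid a_i^T\hat x\geq b_i\}.
\]

\begin{corollary}
\label{cor2}
For all such $A$, $b$ and $\lambda$, the iterates of Algorithm \ref{al1} almost surely satisfy the bound of Theorem \ref{th3}. In that bound $\theta$ may be replaced by
\[
\min\Big\{\tfrac1m\sigma_{\min}^+(A_{I,S})^2\ \Big|\ I_0\subset I\subset I_1,\ \operatorname{supp}\hat x\subset S\subset[n],\ A_{I,S}\neq0\Big\},
\]
where an empty minimum is read as $1$. If $\lambda=0$, only $S=[n]$ is needed.
\end{corollary}

The eventual rate is thus bounded in terms of $A$ alone. For equations and $\lambda=0$, the constant is $\sigma_{\min}^+(A)^2/\|A\|_F^2$, as in the randomized extended Kaczmarz method \cite{zouzias}.

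\begin{example}
With full batches one may take $L=\|A\|_2^2/m$. The default stepsize gives, from $w_0=x_1=0$,
\[
w_k=w_{k-1}+x_k,\qquad x_{k+1}=S_\lambda\Big(-\frac{A^T\pi(Aw_k-kb)}{\|A\|_2^2}\Big).
\]
The simultaneous Hildreth method clips its multipliers after every step, by $y_k=\pi(y_{k-1}+Ax_k-b)$, and so has to store them. Here the accumulated residual is clipped once, and the result is determined by $w_k\in\R^n$ and $k$.
\end{example}

\subsection{The split feasibility problems}

Let $f_i(x)=\frac12\dist(A_ix,Q_i)^2$ with nonempty closed convex sets $Q_i$. Then $\nabla f_i(x)=A_i^T(A_ix-P_{Q_i}(A_ix))$, and one may take $L=\max_i\|A_i\|_2^2$. Theorem \ref{th2} gives convergence to $\hat x$ whenever a least-squares solution exists. This includes the inconsistent problems with Euclidean balls tested in \cite{zhang}. If the $Q_i$ are polyhedra and $\psi$ is PLQ, Theorem \ref{th3} gives linear convergence.

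\subsection{Halpern's iteration}

Let $\psi=\frac12\|\cdot-a\|^2$, $t\leq1/L$ and $T=\mathrm{Id}-t\nabla F$. The proposed scheme becomes
\begin{equation}
\label{halp}
\bar x_1=a,\qquad \bar x_{k+1}=\frac{a+kT(\bar x_k)}{k+1},\qquad x_{k+1}=(k+1)\bar x_{k+1}-k\bar x_k .
\end{equation}
In this Euclidean case, linear convergence extends beyond gradient maps. Recall that $T$ is \emph{averaged} if $T=(1-\alpha)\mathrm{Id}+\alpha N$ with $0<\alpha<1$ and $N$ nonexpansive.

\begin{proposition}
\label{prop1}
Let $T:\R^n\to\R^n$ be averaged and piecewise affine, with $\Fix T\neq\emptyset$. Then the sequence $\{x_k\}$ in (\ref{halp}) converges R-linearly to $P_{\Fix T}(a)$.
\end{proposition}

For instance, $T$ may be a composition or a convex combination of projections onto polyhedra.

\section{Conclusion}
\label{sec6}

Evaluating the gradient at the running average turns stochastic block Bregman projection into a solver for the bilevel model, with $O(n)$ memory and occasional full passes. The last iterate converges under Assumption \ref{as1}, and it converges linearly when the data are PLQ.

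Two questions remain. The length of the initial phase depends on the position of $\hat x$ among the cells, and we have no bound for it in terms of $A$ alone. For curved sets we prove only convergence, with a sublinear rate under quadratic growth, and Remark \ref{rem1}(c) shows that a linear rate beyond the PLQ class would need a further change of the method. The method has not been tested numerically here.

\appendix

\section{The proofs in Section \ref{sec3}}

\subsection*{The proof of Theorem \ref{th1}}
\begin{proof}
If $\rho\leq1$, the test holds for $\tilde u=v_{k-1}$ and the loop is not entered. Let $\rho>1$, fix $k$, and condition on the earlier iterations.

Write $h=h_k$, $h_J(x)=tk^2f_J(z_k(x))$ and $\ell=tL=\rho\mu$. These functions are convex with $\ell$-Lipschitz gradients, and $h=\E h_J$. Let $x^\circ$ minimize $\psi+h$, and put
\[
u^\circ=-\nabla h(x^\circ)\in\partial\psi(x^\circ),\qquad R=\|v_{k-1}-u^\circ\|.
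\]
The map $V(u)=-\nabla h(\nabla\psi^*(u))$ is $\rho$-Lipschitz and fixes $u^\circ$, and $\tilde v=V(\tilde u)$. Thus
\[
\|u-V(u)\|\leq2\rho\|u-u^\circ\|,\qquad\|V(u)-v_{k-1}\|\geq R-\rho\|u-u^\circ\|.
\]
Consequently $u$ passes the test whenever
\begin{equation}
\label{good}
\|u-u^\circ\|^2\leq R^2/(9\rho^3).
\end{equation}
If $R=0$, the initial point passes. Assume $R>0$.

(a) Consider the loop continued indefinitely. In one step let $x=\nabla\psi^*(u)$, $\tilde x=\nabla\psi^*(\tilde u)$ and $\xi=g+u^\circ$. Define $Q(y)=\E\|\nabla h_J(y)-\nabla h_J(x^\circ)\|^2$. The vector $\xi$ is $\nabla h_J(x)-\nabla h_J(x^\circ)$ minus the centered version of $\nabla h_J(\tilde x)-\nabla h_J(x^\circ)$. With (\ref{coco}), this gives
\begin{equation}
\label{var}
\E\|\xi\|^2\leq2Q(x)+2Q(\tilde x),\qquad\E\langle\xi,x-x^\circ\rangle\geq Q(x)/\ell .
\end{equation}
Let $\varphi^\circ(u)=\psi^*(u)-\psi^*(u^\circ)-\langle x^\circ,u-u^\circ\rangle\geq0$. The new point is $u^+=(u-\beta\xi+\beta u^\circ)/(1+\beta)$. By convexity and the smoothness of $\psi^*$,
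\begin{align*}
(1+\beta)\varphi^\circ(u^+)&\leq\varphi^\circ(u-\beta\xi)\leq\varphi^\circ(u)-\beta\langle\xi,x-x^\circ\rangle+\frac{\beta^2}{2\mu}\|\xi\|^2,\\
(1+\beta)\|u^+-u^\circ\|^2&\leq\|u-u^\circ\|^2+\beta\|\xi\|^2 .
\end{align*}
Put
\[
Y(u)=\varphi^\circ(u)+\frac\beta{2\mu}\|u-u^\circ\|^2,\qquad\mathcal L=(1+\beta)Y(u)+\frac{Q(\tilde x)}{9\rho\mu}.
\]
Using (\ref{var}), $\beta=1/(6\rho)$ and the refresh probability $1/\rho$, we obtain
\[
\E\mathcal L^+\leq Y(u)+\Big(-\frac16+\frac1{18}+\frac19\Big)\frac{Q(x)}{\rho^2\mu}+\Big(1-\frac1{2\rho}\Big)\frac{Q(\tilde x)}{9\rho\mu}\leq\Big(1-\frac1{7\rho}\Big)\mathcal L .
\]
Initially $Y(u)\leq(1+\beta)R^2/(2\mu)$ and $Q(\tilde x)\leq\rho^2R^2$, so $\mathcal L\leq\rho R^2/\mu$. At all times $\|u-u^\circ\|^2\leq12\rho\mu\mathcal L$. Let $p_j$ be the probability that $u$ violates (\ref{good}) after $j$ steps. Markov's inequality gives $p_j\leq\min\{1,108\rho^5e^{-j/(7\rho)}\}$, and hence
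\[
\sum_{j\geq0}p_j\leq1+7\rho\big(1+\ln(108\rho^5)\big)\leq\rho\,(41+35\ln\rho).
\]
The actual loop stops no later than the first refresh at a point satisfying (\ref{good}). Each refresh decision is independent of the current point. The expected number of refreshes is therefore at most $1+\rho^{-1}\sum_jp_j\leq42+35\ln\rho$. By Wald's identity, the expected number of steps is $\rho$ times the expected number of refreshes. The initialization and each refresh cost $m$, and each step costs $2\tau$. This proves (a).

(b) We use the following result on the Katyusha method \cite[Theorem 2.1]{allenzhu}. For a $\mu$-strongly convex proximal term plus an average of $m$ convex $\ell$-smooth functions, it halves the expected objective gap with $O(m+\sqrt{m\ell/\mu})$ component gradients. It stores a fixed number of vectors.

Apply it in successive rounds to $\psi+h$, starting at $y_0=\nabla\psi^*(v_{k-1})$. The vector $v_{k-1}-V(v_{k-1})$ is a subgradient of $\psi+h$ at $y_0$ of norm at most $2\rho R$. So the initial gap is at most $2\rho^2R^2/\mu$, and the output $y_j$ of round $j$ satisfies $\E\|y_j-x^\circ\|^2\leq4\rho^2R^22^{-j}/\mu^2$.

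After each round, compute and test
\[
u_j=\ell(y_j-y_j^+)-\nabla h(y_j),\qquad\text{where }y_j^+=\operatorname{prox}_{\psi/\ell}\big(y_j-\nabla h(y_j)/\ell\big)=\nabla\psi^*(u_j).
\]
The proximal gradient map is nonexpansive and fixes $x^\circ$, so $\|u_j-u^\circ\|\leq3\ell\|y_j-x^\circ\|$. Thus $u_j$ violates (\ref{good}) with probability at most $324\rho^72^{-j}$. The expected number of rounds is $O(\ln2\rho)$.
\end{proof}

\section{The proofs in Section \ref{sec4}}

\subsection*{The proof of Lemma \ref{lem1}}
\begin{proof}
Put $\eta_k=\|v_k-v_{k-1}\|^2/(2tL)$. The test (\ref{test}) says that $\|x_k^*-v_k\|^2/(2\mu)\leq\eta_k$. By the smoothness of $\psi^*$ and Fenchel's equality,
\[
\psi^*(v_k)\leq\psi^*(x_k^*)+\langle x_k,v_k-x_k^*\rangle+\eta_k=\langle v_k,x_k\rangle-\psi(x_k)+\eta_k .
\]
Equivalently,
\begin{equation}
\label{b1}
\varphi(v_k)+\psi(x_k)-\psi(\hat x)\leq\langle v_k,x_k-\hat x\rangle+\eta_k .
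\end{equation}
Fenchel's inequality gives $\varphi(v)+\psi(x_k)-\psi(\hat x)\geq\langle v,x_k-\hat x\rangle$ for every $v$. Therefore
\begin{equation}
\label{b2}
\varphi(v_k)\leq\varphi(v)+\langle v_k-v,x_k-\hat x\rangle+\eta_k\qquad\text{for all }v\in\R^n .
\end{equation}
The smoothness of $\varphi$, Young's inequality and (\ref{phi}) also give
\begin{equation}
\label{b3}
\varphi(x_k^*)\leq\varphi(v_k)+\frac\mu2\|\nabla\varphi(v_k)\|^2+\frac1\mu\|x_k^*-v_k\|^2\leq2\varphi(v_k)+2\eta_k .
\end{equation}
We will use twice the identity
\begin{equation}
\label{id}
\langle ka-(k-1)a',\,kb-(k-1)b'\rangle=k(k-1)\langle a-a',b-b'\rangle+k\langle a,b\rangle-(k-1)\langle a',b'\rangle .
\end{equation}

(a) Take $a=g_k$ and $b=\bar x_k-\hat x-g_k/L$, and let $a',b'$ be the same vectors at index $k-1$. Then $\langle a-a',b-b'\rangle\geq0$ by (\ref{coco}). Moreover,
\[
ka-(k-1)a'=-\frac{v_k-v_{k-1}}t,\qquad kb-(k-1)b'=x_k-\hat x+\frac{v_k-v_{k-1}}{tL}.
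\]
With $c_k=\Psi_k-\varphi(v_k)=tk\langle a,b\rangle$, identity (\ref{id}) yields
\[
c_k-c_{k-1}\leq-\langle v_k-v_{k-1},x_k-\hat x\rangle-2\eta_k .
\]
Adding (\ref{b2}) with $v=v_{k-1}$ gives $\Psi_k\leq\Psi_{k-1}-\eta_k$.

(b) This follows from (\ref{b3}), part (a) and $\varphi(v_k)\leq\Psi_k$.

(c) Identity (\ref{id}) with $a=b=g_k$ and $a'=b'=g_{k-1}$ shows that
\[
\frac{tk(k-1)}{2L}\|g_k-g_{k-1}\|^2\geq\eta_k-\frac{tk}{2L}\|g_k\|^2 .
\]
Since $(k-1)(\bar x_{k-1}-\bar x_k)=\bar x_k-x_k$, inequality (\ref{interp}) gives
\begin{align*}
tk(k-1)\big(F(\bar x_{k-1})-F(\bar x_k)\big)
&\geq\langle v_k,x_k-\bar x_k\rangle+\eta_k-\frac{tk}{2L}\|g_k\|^2\\
&=\langle v_k,x_k-\hat x\rangle+\eta_k+tk\Big(\langle g_k,\bar x_k-\hat x\rangle-\frac1{2L}\|g_k\|^2\Big).
\end{align*}
The last term is at least $c_k$, and (\ref{b1}) completes the proof.
\end{proof}

\subsection*{The proof of Theorem \ref{th2}}
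\begin{proof}
Lemma \ref{lem1}(a) gives $\varphi(v_k)\leq D_0$, so $tk\|g_k\|=\|v_k\|\leq M$. By Lemma \ref{lem1}(b), all $x_k$ and $\bar x_k$ with $k\geq1$ lie within distance $R_0=2\sqrt{D_0/\mu}$ of $\hat x$. Put $\delta_k=\dist(\bar x_k,\bar X)$ and $\Delta_k=F(\bar x_k)-\bar F$. By convexity,
\begin{equation}
\label{inner}
tk\Delta_k\leq tk\langle g_k,\bar x_k-P_{\bar X}(\bar x_k)\rangle\leq M\delta_k .
\end{equation}
The optimality of $\hat x$ provides $\hat v\in\partial\psi(\hat x)$ with $\langle\hat v,y-\hat x\rangle\geq0$ for all $y\in\bar X$. Since $\|\hat v\|\leq M$,
\[
\frac1K\sum_{k=1}^K\big(\psi(x_k)-\psi(\hat x)\big)\geq\langle\hat v,\bar x_K-\hat x\rangle\geq-M\delta_K .
\]
Summation by parts gives
\[
\sum_{k=1}^Kk(k-1)(\Delta_{k-1}-\Delta_k)=2\sum_{k=1}^{K-1}k\Delta_k-K(K-1)\Delta_K .
\]
Now sum Lemma \ref{lem1}(c), and use (\ref{inner}) and the monotonicity of $\Psi_k$. The result is
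\begin{equation}
\label{main}
\Psi_K\leq M\delta_K+\frac{2M}K\sum_{k=1}^{K-1}\delta_k .
\end{equation}

(a) For $s>0$ define
\[
\omega(s)=\max\{\dist(x,\bar X)\mid\|x-\hat x\|\leq R_0,\ \|\nabla F(x)\|\leq M/s\}.
\]
This function is bounded and nonincreasing. It tends to zero by compactness, since $\nabla F$ vanishes only on $\bar X$. We have $\delta_k\leq\omega(tk)$. Hence (\ref{main}) gives $\Psi_K\leq W(tK)$, where
\[
W(s)=\min\Big\{D_0,\ \frac{3M}s\int_0^s\omega(r)\,dr\Big\},\qquad W(0)=D_0 .
\]
The function $W$ has the stated properties. Lemma \ref{lem1}(b) gives $x_k\to\hat x$, and (\ref{inner}) gives $\Delta_k=o(1/k)$.

(b) Quadratic growth and (\ref{inner}) give $\delta_k\leq2M/(\gamma tk)$. Substitute this into (\ref{inner}) and (\ref{main}), and apply Lemma \ref{lem1}(b).
\end{proof}

\subsection*{The proof of Theorem \ref{th3}}

We first describe $F$ near $\hat x$. Choose $r>0$ so small that the open ball of radius $r$ around $\hat x$ meets only cells of $F$ that contain $\hat x$, and that each of these cells agrees in the ball with $\hat x+\Pi$ for a polyhedral cone $\Pi$. The cones cover $\R^n$. Since $\nabla F(\hat x)=0$,
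\begin{equation}
\label{local}
F(\hat x+q)=\bar F+G(q)\quad\text{for }\|q\|<r,\qquad\text{where }G(q)=\tfrac12\langle q,Hq\rangle\text{ for }q\in\Pi,
\end{equation}
and $H$ is the Hessian of the corresponding cell. By homogeneity, $G$ is well defined and convex on all of $\R^n$. Its gradient is $L$-Lipschitz and equals $Hq$ on $\Pi$.

\begin{lemma}
\label{lem2}
There is $\varepsilon_0>0$, depending only on $F$ and $\psi$, with the following property. If $\varphi(-\nabla G(p))<\varepsilon_0$, then for every $t>0$ there is $q\in\R^n$ such that
\[
t\,\varphi(-\nabla G(q))+D_G(q,p)\leq\frac{t}{1+\theta t}\,\varphi(-\nabla G(p)).
\]
\end{lemma}

\begin{proof}
For a cone $\Pi$ with Hessian $H$ and a cell $\Sigma$ of $\psi^*$, consider the polyhedron $Z=\Sigma\cap(-H\Pi)$. If it is nonempty, the coercive function $\varphi$ attains its minimum on it. Let $\varepsilon_0$ be the smallest positive number among these finitely many minima, or $1$ if there is none.

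\emph{Step 1: a path starting at $p$.} For $s\geq0$, let $w(s)$ be the unique solution of
\[
0\in\partial\psi(\hat x+w)+\nabla G(p+sw).
\]
It exists because the right-hand side is the subdifferential of a $\mu$-strongly convex function of $w$. Put
\[
q(s)=p+sw(s),\qquad v(s)=-\nabla G(q(s)),\qquad y(s)=\varphi(v(s)).
\]
Then $w(s)=\nabla\varphi(v(s))$. Strong monotonicity gives $\mu\|w(s')-w(s)\|\leq L|s'-s|\,\|w(s)\|$. Taking $s=0$ shows that $w$ is bounded on $[0,t]$. It follows that $w$, $q$, $v$ and $y$ are Lipschitz on $[0,t]$. For $s>0$, the convexity of $\varphi$ and of $G$ gives
\[
y(s)-y(0)\leq\langle w(s),v(s)-v(0)\rangle=-\frac1s\langle q(s)-p,\nabla G(q(s))-\nabla G(p)\rangle\leq0 .
\]
So $y(s)<\varepsilon_0$ along the whole path.

\emph{Step 2: decay along the path.} The finitely many sets
\[
E_{\Pi,\Sigma}=\{s\in[0,t]\mid q(s)\in\Pi,\ v(s)\in\Sigma\}
\]
cover $[0,t]$. Fix a nonempty one, and let $H$ and $B$ be the Hessians attached to $\Pi$ and $\Sigma$. The minimum of $\varphi$ on the corresponding $Z$ is below $\varepsilon_0$, so it is zero. Let $\hat u\in Z$ attain it. Then $\hat u\in\Sigma\cap\partial\psi(\hat x)$, so every nonzero eigenvalue of $K=H^{1/2}BH^{1/2}$ is at least $\theta$. Since $\varphi(\hat u)=0$ and $\nabla\varphi(\hat u)=0$, on $E_{\Pi,\Sigma}$ we have
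\begin{equation}
\label{cell}
v=-Hq,\qquad w=B(v-\hat u),\qquad y=\tfrac12\langle v-\hat u,B(v-\hat u)\rangle .
\end{equation}
Both $v$ and $\hat u$ lie in the range of $H$, so $v-\hat u=H^{1/2}\zeta$ for some $\zeta=\zeta(s)$. Thus $H^{1/2}w=K\zeta$ and $y=\frac12\langle\zeta,K\zeta\rangle$.

Almost every point of $E_{\Pi,\Sigma}$ is a nonisolated point of this set at which the path is differentiable. At such a point we may differentiate (\ref{cell}) along the set, which gives $v'=-Hq'$ and $w'=Bv'$. Since $q'=w+sw'$, we obtain $(I+sK)H^{1/2}q'=K\zeta$. Therefore
\[
y'=\langle w,v'\rangle=-\langle K\zeta,(I+sK)^{-1}K\zeta\rangle\leq-\frac{\theta}{1+\theta s}\langle\zeta,K\zeta\rangle=-\frac{2\theta}{1+\theta s}\,y .
\]
The inequality holds because $\sigma/(1+s\sigma)$ increases with $\sigma$. This estimate is valid almost everywhere on $[0,t]$, so $y(s)\leq y(0)(1+\theta s)^{-2}$.\emph{Step 3: integration.} We have $D_G(q(s),p)=G(p)-G(q(s))+\langle v(s),p-q(s)\rangle$. Its derivative is $\langle v',p-q\rangle=-sy'$ almost everywhere. Hence the Lipschitz function $sy(s)+D_G(q(s),p)$ vanishes at $0$ and has derivative $y(s)$. Consequently
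\[
ty(t)+D_G(q(t),p)=\int_0^ty(s)\,ds\leq\frac{t\,y(0)}{1+\theta t},
\]
and $q=q(t)$ has the required property.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th3}]
By Theorem \ref{th2}(a), Lemma \ref{lem1}(b) and convexity,
\[
\varphi(v_k)\leq W(tk),\qquad
\|\bar x_k-\hat x\|^2\leq\frac4{\mu k}\sum_{j=0}^{k-1}\Psi_j\leq\frac4\mu\Big(\frac{D_0}k+\frac1{tk}\int_0^{tk}W(s)\,ds\Big).
\]
So there is $T_0\geq1$, depending only on $F$ and $\psi$, such that $\varphi(v_k)<\varepsilon_0$ and $\|\bar x_k-\hat x\|<r$ whenever $\min\{k,tk\}\geq T_0$. This holds for all $k\geq k_0$.

Put $q_k=tk(\bar x_k-\hat x)$. By (\ref{local}) and homogeneity, for every $k>k_0$,
\begin{equation}
\label{auto}
v_k=-\nabla G(q_k),\qquad v_{k-1}=-\nabla G(q_{k-1}),\qquad q_k-q_{k-1}=t(x_k-\hat x).
\end{equation}
Fix such a $k$. Let $q$ be given by Lemma \ref{lem2} with $p=q_{k-1}$, and put $v=-\nabla G(q)$. By (\ref{auto}) and the three-point identity,
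\begin{align*}
t\langle v_k-v,x_k-\hat x\rangle&=\langle\nabla G(q)-\nabla G(q_k),q_k-q_{k-1}\rangle\\
&=D_G(q,q_{k-1})-D_G(q,q_k)-D_G(q_k,q_{k-1}).
\end{align*}
Here $D_G(q,q_k)\geq0$, and $D_G(q_k,q_{k-1})\geq t\eta_k$ by (\ref{interp}). Multiplying (\ref{b2}) by $t$, we obtain
\[
t\varphi(v_k)\leq t\varphi(v)+D_G(q,q_{k-1})\leq\frac t{1+\theta t}\,\varphi(v_{k-1}).
\]
Thus $\varphi(v_k)\leq D_0(1+\theta t)^{-(k-k_0)}$ for all $k\geq k_0$.

It remains to pass from $v_k$ to $x_k^*$. For $k>k_0$, (\ref{auto}) and (\ref{coco}) give $\langle v_k-v_{k-1},x_k-\hat x\rangle\leq-2\eta_k$. Then (\ref{b2}) yields $\varphi(v_k)+\eta_k\leq\varphi(v_{k-1})$, and (\ref{b3}) yields $\varphi(x_k^*)\leq2\varphi(v_{k-1})$. This proves the bound on $x_{k+1}$ for $k\geq k_0$. For $k<k_0$ it follows from Lemma \ref{lem1}(b).
\end{proof}

\subsection*{The proof of Corollary \ref{cor1}}
\begin{proof}
Since $\ln(1+s)\geq s/(1+s)$, Theorem \ref{th3} shows that the accuracy is reached within
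\[
T_0\Big(1+\frac1t\Big)+3+\Big(1+\frac1{\theta t}\Big)\ln\frac{2D_0}\varepsilon
\]
iterations. This bound is deterministic, so it may be multiplied by the expected cost in Theorem \ref{th1}. In (a) we have $\rho=m/\tau$ and $1/(\theta t)=\tau\kappa/m$. In (b) we have $\rho=\kappa$ and $\theta t=1$.
\end{proof}

\section{The proofs in Section \ref{sec5}}

\subsection*{The proof of Corollary \ref{cor2}}
\begin{proof}
The cells of $F$ are determined by the signs of $a_i^Tx-b_i$ for $i\in\mathcal J$. A cell containing $\hat x$ has $H=\frac1m\sum_{i\in I}a_ia_i^T$ with $I_0\subset I\subset I_1$.

We have $\psi^*=\frac12\|S_\lambda(\cdot)\|^2$, so the Hessian $B$ of each of its cells is the projector onto a set $S$ of coordinates. Every $v\in\partial\psi(\hat x)$ has $|v_j|>\lambda$ on the support of $\hat x$. Hence $S\supset\operatorname{supp}\hat x$ for the cells that meet $\partial\psi(\hat x)$. If $\lambda=0$, there is a single cell and $B$ is the identity.

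The nonzero eigenvalues of $H^{1/2}BH^{1/2}$ are those of $BHB$, namely the squared nonzero singular values of $A_{I,S}$ divided by $m$. So the displayed constant is at most $\theta$. (If the minimum is empty, then $K=0$ in the proof of Lemma \ref{lem2} and any positive constant works.) Replacing $\theta$ by a smaller constant preserves the bound for $k\geq k_0$, and Lemma \ref{lem1}(b) covers $k<k_0$.
\end{proof}

\subsection*{The proof of Proposition \ref{prop1}}
\begin{proof}
Put $\hat x=P_{\Fix T}(a)$. By Wittmann's theorem \cite{wittmann}, the Halpern iterates $\bar x_k$ converge to $\hat x$. For small $w$ we have $T(\hat x+w)=\hat x+\tilde T(w)$, where $\tilde T$ is positively homogeneous and piecewise linear. By scaling, $\tilde T$ is averaged on $\R^n$. For large $k$, the points $p_k=k(\bar x_k-\hat x)$ therefore satisfy
\[
p_{k+1}=U(p_k),\qquad U(p)=\tilde T(p)+a-\hat x .
\]
By Pazy's theorem \cite{pazy}, $-p_k/k$ converges to the element of least norm in the closure of the range of $\mathrm{Id}-U$. This limit is zero. The range is closed, being a finite union of polyhedra, so $U$ has a fixed point.

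Since $U$ is averaged, there is $c>0$ such that, for large $k$,
\[
\dist(p_{k+1},\Fix U)^2\leq\dist(p_k,\Fix U)^2-c\|p_{k+1}-p_k\|^2 .
\]
In particular $p_{k+1}-p_k\to0$. Robinson's theorem on polyhedral multifunctions \cite{robinson} gives a constant $C$ with $\dist(p,\Fix U)\leq C\|p-U(p)\|$ whenever $\|p-U(p)\|$ is small enough. Hence $\dist(p_k,\Fix U)$ decays geometrically, and so does $\|p_{k+1}-p_k\|=\|x_{k+1}-\hat x\|$.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{zhang} L. Zhang, H. Chen, H. Wang, H. Zhang. Stochastic block Bregman projection with Polyak-like stepsize for possibly inconsistent convex feasibility problems. arXiv:2603.29348 (2026).
\bibitem{zouzias} A. Zouzias, N. M. Freris. Randomized extended Kaczmarz for solving least squares. SIAM J. Matrix Anal. Appl. 34 (2013).
\bibitem{schopfer22} F. Sch\"opfer, D. A. Lorenz, L. Tondji, M. Winkler. Extended randomized Kaczmarz method for sparse least squares and impulsive noise problems. Linear Algebra Appl. 652 (2022).
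\bibitem{dong} Z. Dong, A. Xiao, G. Yin, J. Yin. Adaptive randomized extended Bregman-Kaczmarz method for combined optimization problems. arXiv:2601.11157 (2026).
\bibitem{hildreth} C. Hildreth. A quadratic programming procedure. Naval Res. Logist. Quart. 4 (1957).
\bibitem{bauschkelewis} H. H. Bauschke, A. S. Lewis. Dykstra's algorithm with Bregman projections: a convergence proof. Optimization 48 (2000).
\bibitem{iusem90} A. N. Iusem, A. R. De Pierro. On the convergence properties of Hildreth's quadratic programming algorithm. Math. Program. 47 (1990).
\bibitem{deutsch} F. Deutsch, H. Hundal. The rate of convergence of Dykstra's cyclic projections algorithm: the polyhedral case. Numer. Funct. Anal. Optim. 15 (1994).
\bibitem{iusem91} A. N. Iusem, A. R. De Pierro. On the convergence of Han's method for convex programming with quadratic objective. Math. Program. 52 (1991).
\bibitem{halpern} B. Halpern. Fixed points of nonexpanding maps. Bull. Amer. Math. Soc. 73 (1967).
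\bibitem{wittmann} R. Wittmann. Approximation of fixed points of nonexpansive mappings. Arch. Math. 58 (1992).
\bibitem{beck} A. Beck, S. Sabach. A first order method for finding minimal norm-like solutions of convex optimization problems. Math. Program. 147 (2014).
\bibitem{sabach} S. Sabach, S. Shtern. A first order method for solving convex bilevel optimization problems. SIAM J. Optim. 27 (2017).
\bibitem{amini} M. Amini, F. Yousefian. An iterative regularized mirror descent method for ill-posed nondifferentiable stochastic optimization. arXiv:1901.09506 (2019).
\bibitem{kassing} S. Kassing, S. Weissmann, L. D\"oring. Controlling the flow: stability and convergence for stochastic gradient descent with decaying regularization. arXiv:2505.11434 (2025).
\bibitem{samadi} S. Samadi, D. Burbano, F. Yousefian. Achieving optimal complexity guarantees for a class of bilevel convex optimization problems. American Control Conference (2024).
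\bibitem{nesterov} Y. Nesterov. Primal-dual subgradient methods for convex problems. Math. Program. 120 (2009).
\bibitem{bach15} F. Bach. Duality between subgradient and conditional gradient methods. SIAM J. Optim. 25 (2015).
\bibitem{malitsky} Y. Malitsky. The primal-dual hybrid gradient method reduces to a primal method for linearly constrained optimization problems. arXiv:1706.02602 (2017).
\bibitem{bach21} F. Bach. On the effectiveness of Richardson extrapolation in data science. SIAM J. Math. Data Sci. 3 (2021).
\bibitem{rw} R. T. Rockafellar, R. J.-B. Wets. Variational Analysis. Springer (1998).
\bibitem{solodov} M. V. Solodov, B. F. Svaiter. A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator. Set-Valued Anal. 7 (1999).
\bibitem{kovalev} D. Kovalev, S. Horv\'ath, P. Richt\'arik. Don't jump through hoops and remove those loops: SVRG and Katyusha are better without the outer loop. Algorithmic Learning Theory (2020).
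\bibitem{diakonikolas} J. Diakonikolas. Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities. Conference on Learning Theory (2020).
\bibitem{lieder} F. Lieder. On the convergence rate of the Halpern-iteration. Optim. Lett. 15 (2021).
\bibitem{allenzhu} Z. Allen-Zhu. Katyusha: the first direct acceleration of stochastic gradient methods. J. Mach. Learn. Res. 18 (2018).
\bibitem{pazy} A. Pazy. Asymptotic behavior of contractions in Hilbert space. Israel J. Math. 9 (1971).
\bibitem{robinson} S. M. Robinson. Some continuity properties of polyhedral multifunctions. Math. Program. Stud. 14 (1981).
\end{thebibliography}

\end{document}
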